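\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\widetilde O}

\title{The Hebb rule can store exponentially many structured patterns with robust error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hopfield network of $N$ neurons trained by the Hebb rule holds at most on the order of $N$ random patterns. Exponential capacity with robust recall has been reached by adding hidden neurons and prescribed wiring, or by changing the interactions. We prove that, for suitably structured patterns, the original model is enough. For every sufficiently small noise level $p$ and infinitely many $N$, we construct a set of $2^{(1-p\,\mathrm{polylog}(1/p))N}$ patterns, all of which are stable under the Hebbian weights of that same set. Each is recalled exactly from any $p^2N$ errors and, with high probability, from independent errors at rate $p$. The redundancy is within a factor $\mathrm{polylog}(1/p)$ of Shannon's bound. These memories can also be learned from random examples corrupted at any fixed rate below $1/2$. Any given pattern is stored after $O(N\log N)$ examples and all patterns after $O(N^2)$, or after $O(\log N)$ if weak synapses are pruned.
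\end{abstract}

\section*{Introduction}

An associative memory has to hold many patterns, restore them from damaged cues, and acquire them from experience. Hopfield's model \cite{Hopfield} does all three with very little machinery. Binary neurons are connected in pairs, each neuron takes the sign of its summed input, and each weight is the correlation between two neurons over the training patterns. This last prescription is the Hebb, or outer-product, rule.

The model is usually regarded as having low capacity. It recalls about $N/(2\ln N)$ random patterns exactly \cite{McEliece}, or about $0.14N$ with residual errors \cite{Amit}. No choice of weights stores more than $O(N)$ arbitrary patterns \cite{Abu,Gardner}, so larger capacities require patterns with structure.

For structured patterns, progress has come with changes to the model. Hillar and Tran \cite{Hillar} robustly store $2^{\Theta(\sqrt N)}$ cliques, with weights obtained by minimizing probability flow. Chaudhuri and Fiete \cite{CF} obtain $2^{\Omega(N)}$ stable states that tolerate errors in a constant fraction of the input neurons. Their network implements an expander code \cite{SS}. Most of its neurons are hidden, and its learning rule operates on sparse, clustered wiring that is supplied in advance. Patterns obeying sparse linear constraints can be stored by first recovering the constraints and then running a dedicated decoder \cite{Kumar,Karbasi,MR}. In particular, Mazumdar and Rawat \cite{MR} treat the binary vectors in the kernel of a sparse matrix by dictionary learning, and correct $N/\mathrm{polylog}\,N$ errors. Other exponential memories use nonquadratic energies \cite{Demircigil} or a hidden layer \cite{Kafraj}.

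Some results concern the Hebb rule itself. It can create exponentially many unintended fixed points \cite{Bruck}. Simulations and replica calculations indicate that it retrieves unseen combinations of hidden features \cite{Kalaj}. Lucas and Krotov \cite{LK} show that Hebbian learning of \emph{higher-order} interactions recovers a system of parity checks from polynomially many examples, and from logarithmically many if small couplings are set to zero. The pairwise rule cannot do this. In a linear code with no check of weight one or two, distinct bits are uncorrelated, so all its pairwise Hebbian weights vanish.

Chaudhuri and Fiete asked whether a network that decodes through its own dynamics can match the bounds of coding theory, and which classes of stimuli such a network could store. Here we take up these questions for the unmodified model, where the weights cannot be designed and only the patterns can be chosen. For small noise levels we construct pattern sets whose own correlation matrix is a decoder for them. Their information rate is close to one and their basins have radius proportional to $N$. To our knowledge this is the first proof that the pairwise Hebb rule can store $2^{\Omega(N)}$ training patterns with such basins.

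\section*{Results}

\subsection*{Exponential capacity and robust recall under the Hebb rule}

The Hebbian network of a set $X\subseteq\{\pm1\}^N$ has no hidden neurons and no biases, and its weights are
\begin{equation}\label{eq:hebb}
W=\frac1{|X|}\sum_{x\in X}xx^T-I .
\end{equation}
Neurons are updated one at a time (Methods). We call a state $x$ \emph{$p$-robust} if it is stable and has a set of cues, its basin, with three properties.
\begin{enumerate}
\item The basin contains every state within Hamming distance $p^2N$ of $x$.
\item If the neurons of $x$ are flipped independently with a common probability $p'\le p$, the result lies in the basin with probability at least $1-2e^{-cN}$.
\item From each cue in the basin, the network reaches $x$ under every update order that visits each neuron infinitely often. Under uniformly random updates it does so within $CN\ln N$ updates, with probability at least $1-N^{-10}$.
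\end{enumerate}
The constants $c,C>0$ depend only on $p$.

\begin{thm}\label{thm:store}
For every sufficiently small $p>0$ there is an integer $N_0$ with the following property. For every multiple $N$ of $N_0$ there is a set $X\subseteq\{\pm1\}^N$ with
\[
\log_2|X|\ \ge\ \bigl(1-p\ln^{43}(1/p)\bigr)N
\]
such that every $x\in X$ is $p$-robust in the Hebbian network of $X$.
\end{thm}

By Shannon's converse \cite{Shannon}, any code that is reliably decodable at noise level $p$ has asymptotic redundancy $1-N^{-1}\log_2|X|$ at least the binary entropy of $p$, which exceeds $p\log_2(1/p)$. The redundancy in Theorem~\ref{thm:store} is therefore optimal up to the power of the logarithm, even among unrestricted decoders. We have not tried to optimize that power.

\subsection*{Balanced patterns write their constraints into the weights}

Our patterns satisfy a sparse system of integer equations $Ax=0$. There are $\rho N$ equations, where $\rho$ is a small constant. Let $Q$ be the orthogonal projection onto the row space of $A$. The patterns have no variance in this space, and their total variance is $N$. If the variance were spread evenly over the remaining directions, each would receive about $1+\rho$, and the Hebbian matrix would be close to
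\begin{equation}\label{eq:W0}
W_0=\rho I-(1+\rho)Q .
\end{equation}
Since $W_0x=\rho x$, every pattern would then be stable, however many patterns there are.

The difficulty is the precision required. The stabilizing field has size only $\rho$, and the error must be smaller than this at every neuron of every pattern. An estimate of the spectrum does not give such control. We prove that for our patterns
\begin{equation}\label{eq:key}
\max_i\sum_k|W_{ik}-(W_0)_{ik}|=o(\rho)\qquad\text{as }\rho\to0,\text{ uniformly in }N .
\end{equation}
This is the main step (Supplementary Information, Section~\ref{sec:cov}). It is possible because the rows of $A$ are chosen to be both sparse and exactly orthogonal. After a Fourier transform the constraints become weakly interacting Gaussian variables, to which a cluster expansion applies.

\subsection*{Credit assignment without hidden neurons}

Suppose the neurons in a set $S$ are wrong. The state is $y=x-2x_S$, where $x_S$ agrees with $x$ on $S$ and is zero elsewhere. Under $W_0$ the total restoring field on $S$ is
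\[
\sum_{i\in S}x_i(W_0y)_i=2(1+\rho)\|Qx_S\|^2-\rho|S| .
\]
An isolated error contributes about $\rho$ to $\|Qx_S\|^2$. Some wrong neuron is therefore pushed back, provided that interference between errors cancels less than half of their signal.

Expansion of the constraint graph limits how many constraints the errors share. Orthogonality, however, allows a group of errors to concentrate its signal on just those constraints. We overcome this by using the fact that an error can move a binary neuron in only one direction. For a typical local pattern, at most about half of the signal can then be concentrated on a few constraints. Unequal coefficients bring the fraction strictly below one half (Sections~\ref{sec:local} and~\ref{sec:graph}).

\subsection*{Self-organization from noisy examples}

The network does not need to see all of $X$, or any member of it without errors. Draw $M$ patterns independently and uniformly from $X$, and flip each bit independently with probability $\eta$. Call the results $\xi^1,\dots,\xi^M$ and put
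\[
\widehat W=\frac1M\sum_{\mu=1}^M\xi^\mu(\xi^\mu)^T-I .
\]

\begin{thm}\label{thm:learn}
Let $X$ be the set constructed for Theorem~\ref{thm:store}, and let $0\le\eta<1/2$. There are constants $C',\lambda>0$, depending only on $p$ and $\eta$, such that each of the following holds with probability at least $1-N^{-10}$.
\begin{enumerate}
\item[(a)] If $M\ge C'N\ln N$, any one pattern of $X$ fixed in advance is $p$-robust under $\widehat W$.
\item[(b)] If $M\ge C'N^2$, all patterns of $X$ are $p$-robust under $\widehat W$.
\item[(c)] If $M\ge C'\ln N$ and the weights with $|\widehat W_{ik}|<\lambda$ are set to zero, all patterns of $X$ are $p$-robust, and each neuron keeps at most $C'$ synapses.
\end{enumerate}
\end{thm}

For independent random patterns, exact recall requires the number of training patterns to stay below about $N/\ln N$. For these patterns it is guaranteed once that number exceeds about $N\ln N$. This holds even if $\eta$ is so large that no decoder could restore an individual example. Part (c) adapts the thresholding idea of Lucas and Krotov \cite{LK} to pairwise weights.

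\section*{Discussion}

Hidden neurons, higher-order interactions and prescribed wiring are all dispensable for learning an exponential number of robust memories. If the stimuli obey suitable sparse balance conditions, their correlations already form an error-correcting network. The sparse architecture, which is an input to the learning rule of Chaudhuri and Fiete, is an output in Theorem~\ref{thm:learn}(c).

The result also bears on which statistics a high-capacity code must have. In the expander network of \cite{CF}, the structure used for correction lies in higher moments of the input neurons. In our sets every pairwise correlation is at most $2\rho$ in magnitude, so the patterns also look nearly decorrelated. These weak correlations are nevertheless all that the network uses.

The theorems have definite limits. They concern specially constructed pattern sets, so they are consistent with the $O(N)$ bound for arbitrary patterns, and they make no claim about natural stimuli. The noise level during recall must be small, and the constants are far too large for practical use. The sets are obtained by the probabilistic method, and we give no efficient procedure for sampling from them. Stable states outside $X$ are not excluded. We do not know whether the logarithmic gap to Shannon's bound can be closed, or whether the Hebb rule supports a positive rate at every $p<1/2$.

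\section*{Methods}

\subsection*{Network dynamics}

Let $J$ be a symmetric weight matrix with zero diagonal. An update of neuron $i$ in state $y\in\{\pm1\}^N$ replaces $y_i$ by the sign of $(Jy)_i$, and leaves it unchanged if $(Jy)_i=0$. A flip lowers the energy $\mathcal E(y)=-\frac12y^TJy$ by $2|(Jy)_i|$. A state is stable if no update changes it. Multiplying $J$ by a positive number does not affect the dynamics.

\subsection*{Construction of the patterns}

Let $K$ be a large multiple of $4$, let $\ell$ be the power of two with $\ln^{20}K\le\ell<2\ln^{20}K$, and let $N$ be a multiple of $N_0=4\ell^2K$. Set
\[
\rho=1/K,\qquad n=N/\ell,\qquad m=N/K,\qquad r=N/N_0 .
\]
Divide the neurons into $n$ \emph{blocks} of size $\ell$, half of type 1 and half of type 2. For a vector $x$, write $x^j$ for its restriction to block $j$.

Lemma~\ref{lem:local} supplies a set $\Omega\subseteq\{\pm1\}^\ell$ containing almost all block states. It also supplies orthogonal matrices $U_1,U_2$ and consecutive integers $q_1,q_2$ such that $H_s=q_sU_s$ has integer entries. We write $s(j)$ for the type of block $j$.

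For each $t\in\{1,\dots,\ell\}$, partition the blocks into groups of $K$, each containing $K/2$ blocks of each type. The partitions are those of Lemma~\ref{lem:graph}. The $m$ groups, labelled by their partition, are the \emph{checks}, and each block lies in $\ell$ checks. For a check $c$ of the $t$th partition define
\[
(Ax)_c=\sum_{j\in c}(H_{s(j)}x^j)_t,\qquad\text{and let}\qquad X=\{x\in\Omega^n:Ax=0\}.
\]
Rows of $A$ from the same partition have disjoint supports. Rows from different partitions are orthogonal within every block. Hence
\[
AA^T=\Lambda I,\qquad \Lambda=K(q_1^2+q_2^2)/2,\qquad Q=A^TA/\Lambda .
\]

\clearpage
\begin{center}{\Large\bf Supplementary Information}\end{center}

\section{Conventions}

Throughout, $K$ is sufficiently large and all estimates are uniform in $N$. The notation $O(\cdot)$ hides an absolute constant, and $\tO(\cdot)$ also hides a fixed power of $\ln K$. We write $\|\cdot\|$ for the Euclidean and operator norms. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. For symmetric matrices $\|\cdot\|\le\|\cdot\|_\infty$. The dot product of complex vectors is bilinear, and $\circ$ is the entrywise product.

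We use the bounded differences inequality \cite{McDiarmid}. If a function of independent variables changes by at most $b_i$ when the $i$th variable changes, it exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_i b_i^2)$.

\section{The local alphabet}\label{sec:local}

\begin{lem}\label{lem:local}
There are orthogonal $\ell\times\ell$ matrices $U_1,U_2$, integers $q_1$ and $q_2=q_1+1$ with $\ell^3\le q_1\le\ell^{O(1)}$, and a set $\Omega\subseteq\{\pm1\}^\ell$, such that for $s=1,2$:
\begin{enumerate}
\item[(a)] $q_sU_s$ has integer entries, and the entries of $U_s$ have modulus at most $\ell^{-0.49}$;
\item[(b)] $|\Omega|\ge(1-K^{-2})2^\ell$, $\Omega=-\Omega$, and $\E\,xx^T=I$ for $x$ uniform on $\Omega$;
\item[(c)] for all $x\in\Omega$ and all $S,T\subseteq\{1,\dots,\ell\}$ with $|T|\le2\ell^{0.2}$,
\[
\sum_{t\in T}(U_sx_S)_t^2\le0.496\,|S| .
\]
\end{enumerate}
\end{lem}

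\begin{proof}
The plane rotations with cosines $3/5$ and $5/13$ have infinite order, so the powers of each are dense. Use the first for $s=1$ and the second for $s=2$. Fix powers $G$ and $G'$ whose angles are within $0.1^\circ$ of $45^\circ$ and $22.5^\circ$, respectively. The orthogonal matrix $V=G^{\otimes\log_2\ell}$ has entries of modulus at most $(\cos44.9^\circ)^{\log_2\ell}\le\ell^{-0.497}$.

Group the coordinates into pairs. Let $V'$ act on each pair, independently and with equal probability, by the identity or by $G'$. Put $U_s^T=V'V$. Its entries have modulus at most $\sqrt2\,\ell^{-0.497}\le\ell^{-0.49}$. They have a common denominator $d_s\le\ell^{O(1)}$, where $d_1$ is a power of $5$ and $d_2$ a power of $13$. The Chinese remainder theorem gives $q_1\in[\ell^3,\ell^3+d_1d_2)$ with $d_1\mid q_1$ and $d_2\mid q_1+1$. This proves (a) for every choice of $V'$.

Define
\[
\psi(a,b)=\max\Bigl\{0,\,a,\,b,\,\frac{a+b}{\sqrt2}\Bigr\},\qquad
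\Psi(v)^2=\sum_{k=1}^{\ell/2}\psi(v_{2k-1},v_{2k})^2 .
\]
The function $\Psi\ge0$ is $1$-Lipschitz, and Cauchy--Schwarz over the pairs gives
\begin{equation}\label{eq:psi}
\sum_{i\in S}v_i\le\Psi(v)\sqrt{|S|}\qquad\text{for every }S .
\end{equation}
For $a\ge b\ge0$, the four values of $\psi(\pm a,\pm b)^2$ are $0$, $a^2$, $b^2$ and $(a^2+b^2)\cos^2\alpha$. Here $\alpha$ is the angle from $(a,b)$ to the nearest multiple of $45^\circ$. By symmetry their mean is $(a^2+b^2)(\frac12-\frac14\sin^2\alpha)$ for all $(a,b)$. Either a vector or its image under $G'$ has $\alpha\ge11.2^\circ$. Thus, for a fixed unit vector $w$, random $V'$ and uniform $x\in\{\pm1\}^\ell$,
\[
\E\,\Psi(x\circ U_s^Tw)^2\le\tfrac12-\tfrac18\sin^2 11.2^\circ<0.4953 .
\]

Suppose $w$ has at most $2\ell^{0.2}$ nonzero entries. Then $\Psi(x\circ U_s^Tw)^2$ is a sum of independent terms, the $k$th lying in $[0,b_k]$, where $b_k=(Vw)_{2k-1}^2+(Vw)_{2k}^2$. We have $\sum_kb_k=1$ and $b_k\le4\ell^{-0.79}$. Since $0.704^2>0.4956$, the event $\Psi(x\circ U_s^Tw)>0.704$ has probability at most $\exp(-c_0\ell^{0.79})$ for an absolute $c_0>0$.

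These vectors $w$ have a $10^{-4}$-net of size $\exp(O(\ell^{0.2}\ln\ell))$. We can therefore fix $V'$ so that all but a fraction $e^{-\sqrt\ell}$ of the states $x$ satisfy $\Psi(x\circ U_s^Tw)\le0.7041$ for all such $w$. For such a state, \eqref{eq:psi} gives $w\cdot U_sx_S\le0.7041\sqrt{|S|}$. Maximizing over unit $w$ supported on $T$ gives the inequality in (c), because $0.7041^2<0.496$.

Finally, the rows of the Sylvester--Hadamard matrix and their negatives form a group of order $2\ell$ under $\circ$. Let $\Omega$ be the union of those cosets all of whose members satisfy (c) for both $s$. Its complement has density at most $4\ell e^{-\sqrt\ell}\le K^{-2}$. Each coset is closed under negation and has second moment $I$, which proves (b).
\end{proof}

We will repeatedly use the consequences $\ell,q_s=\tO(1)$ and
\begin{equation}\label{eq:lev}
q_s^2/\Lambda=(1+O(\ell^{-3}))\rho .
\end{equation}

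\section{Expansion and the signal left by errors}\label{sec:graph}

Let $d=\lceil\log_2K\rceil$. The next lemma is a form of the usual expansion property of random graphs \cite{SS}.

\begin{lem}\label{lem:graph}
The partitions can be chosen so that every set $T$ of at most $r$ blocks has an ordering in which each block has fewer than $2d$ checks containing an earlier block of $T$.
\end{lem}

\begin{proof}
It suffices that every nonempty such $T$ contain a block that shares fewer than $2d$ checks with the rest of $T$. That block can then be placed last, and the argument repeated.

Choose the partitions independently and uniformly, and fix $T$ with $|T|=k\le r$. Call $(j,t)$ a collision if $j\in T$ and the $t$th check of $j$ contains a lower-numbered block of $T$. Reveal the checks of the blocks of $T$ in increasing order of the blocks. Given the past, each pair is a collision with probability at most $(kK/2)/(n/2-k)\le2Kk/n$.

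If every block of $T$ shares at least $2d$ checks, there are at least $dk$ collisions. Since $\ell Kk/n\le1/4$ and $d\ge2e$, the probability that this happens for some $T$ of size $k$ is at most
\[
\binom nk\binom{\ell k}{dk}\Bigl(\frac{2Kk}n\Bigr)^{dk}
\le\Bigl[\frac{en}k\Bigl(\frac{\ell Kk}n\Bigr)^d\Bigr]^k
\le\bigl[e\ell K\,4^{1-d}\bigr]^k\le\Bigl(\frac{4e\ell}K\Bigr)^k .
\]
The sum over $k\ge1$ is less than one.
\end{proof}

\begin{lem}\label{lem:signal}
If $x\in\Omega^n$ and $S$ is a set of at most $r$ neurons, then $\|Qx_S\|^2\ge0.503\,\rho|S|$.
\end{lem}

\begin{proof}
Order the blocks that meet $S$ as in Lemma~\ref{lem:graph}. Let $S_j$ be the part of $S$ in block $j$, and put $z^j=U_{s(j)}(x_S)^j$. Then $\|z^j\|^2=|S_j|\le\ell$ and $|z^j_t|\le\ell^{-0.49}|S_j|$.

Call $(j,t)$ \emph{retained} if $j$ is the earliest of these blocks in its $t$th check and $|z_t^j|\le\ell^{0.4}$. For each $j$, at most $2d+\ell^{0.2}\le2\ell^{0.2}$ values of $t$ are not retained. By Lemma~\ref{lem:local}(c), the sum of $(z^j_t)^2$ over the retained values is at least $0.504|S_j|$.

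If $(j,t)$ is retained and $c$ is its check, expanding the square gives
\[
(Ax_S)_c^2\ge q_1^2(z_t^j)^2-2q_2^2\,\ell^{0.4}\,\ell^{-0.49}\sum_{j'\in c,\ j'\ne j}|S_{j'}| .
\]
Distinct retained pairs have distinct checks, and each block $j'$ meeting $S$ appears in fewer than $2d$ of these sums. Hence
\[
\|Ax_S\|^2\ge\bigl(0.504\,q_1^2-4d\,\ell^{-0.09}q_2^2\bigr)|S| .
\]
Divide by $\Lambda$, and use \eqref{eq:lev} together with $d\ell^{-0.09}\to0$.
\end{proof}

\section{The Hebbian weights of the balanced patterns}\label{sec:cov}

\begin{lem}\label{lem:cov}
The set $X$ has $\log_2|X|\ge(1-K^{-1}\log_2K)N$, and its Hebbian matrix satisfies $\|W-W_0\|_\infty=O(\rho/\ell)$.
\end{lem}

Fourier inversion is a standard way to count solutions of integer equations \cite{BH,KLP}. Here the number of equations is proportional to $N$, and we control the integral by the cluster expansion of Koteck\'y and Preiss \cite{KP}. We use it in the following form \cite[Theorem 5.4]{FV}.

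\medskip
\noindent\textbf{Cluster expansion.}
\emph{Consider a finite set of polymers with a symmetric incompatibility relation, under which each polymer is incompatible with itself. Suppose that $\omega^*(\gamma)\ge0$ and $a(\gamma)>0$ satisfy, for every $\gamma$,
\[
\sum_{\gamma'\text{ incompatible with }\gamma}\omega^*(\gamma')e^{a(\gamma')}\le a(\gamma).
\]
For complex weights with $|\omega(\gamma)|\le\omega^*(\gamma)$, the sum of $\prod\omega(\gamma)$ over all families of pairwise compatible polymers equals $e^R$. Here $R$ is a power series in the weights, with no constant term and with linear part $\sum_\gamma\omega(\gamma)$. Its terms of degree at least two that involve a given $\gamma$ have total absolute value at most $\omega^*(\gamma)(e^{a(\gamma)}-1)$.}

\medskip
The rest of this section proves Lemma~\ref{lem:cov}.

\subsection*{Fourier representation}

For $\zeta\in\mathbb C^\ell$ and $x$ uniform on $\Omega$, let
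\[
\chi(\zeta)=\E\,e^{\zeta\cdot x},\qquad f(\zeta)=\chi(\zeta)e^{-\zeta\cdot\zeta/2}-1 .
\]
By Lemma~\ref{lem:local}(b), $f$ is even and its Taylor series begins with
\[
f_4(\zeta)=\tfrac1{24}\E(\zeta\cdot x)^4-\tfrac18(\zeta\cdot\zeta)^2 .
\]
For $\|\zeta\|_1\le1$ we have $|f|=O(\|\zeta\|_1^4)$ and $|f-f_4|=O(\|\zeta\|_1^6)$. By Cauchy's estimate, the second partial derivatives of $f-f_4$ are $O(\|\zeta\|_1^4)$ when $\|\zeta\|_1\le1/3$.

Give each check a variable $\theta_c\in[-\pi/2,\pi/2]$. Let $\theta^j\in\mathbb R^\ell$ list the variables of the checks of block $j$, and put $\varphi^j=H_{s(j)}^T\theta^j$. Then $\theta\cdot Ax=\sum_j\varphi^j\cdot x^j$. Because $K/2$ is even, every row sum of $A$ is even, so $Ax$ has even entries for $x\in\{\pm1\}^N$. Therefore
\[
Z(u):=|\Omega|^{-n}\sum_{x\in X}e^{u\cdot x}=\pi^{-m}\int\prod_j\chi(u^j+\ii\varphi^j)\,d\theta .
\]
Define $f_j=f(u^j+\ii\varphi^j)$ and
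\[
g_j=\chi(u^j+\ii\varphi^j)\,e^{-u^j\cdot u^j/2-\ii u^j\cdot\varphi^j}
=(1+f_j)\prod_{c\ni j}e^{-q_{s(j)}^2\theta_c^2/2}.
\]
Let $\widetilde Z(u)=\int\prod_jg_j\,d\theta$. Since $\sum_ju^j\cdot\varphi^j=\theta\cdot Au$,
\begin{equation}\label{eq:Z}
Z(u)=\pi^{-m}e^{u\cdot u/2}\,\widetilde Z(u)\qquad\text{whenever }Au=0 .
\end{equation}
We study $\widetilde Z$ on the whole complex polydisc $\|u\|_\infty\le K^{-1/2}$.

\subsection*{Large Fourier variables}

Put $\tau=K^{-0.3}$ and $\tau_0=K^{-0.01}$. Call a check \emph{small} if $|\theta_c|\le\tau$ and \emph{large} otherwise. A large check is \emph{extreme} if $|\theta_c|>\tau_0$. If block $j$ lies in no extreme check, then $\|u^j+\ii\varphi^j\|_1\le1/3$, and
\begin{equation}\label{eq:F}
|f_j|\le\sum_{c\ni j}F(\theta_c),\qquad F(\theta)=C_1(\theta^4+K^{-2}),\qquad C_1=\tO(1).
\end{equation}
Remove the Gaussian factors of the small checks from $g_j$ by setting
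\[
g_j'=g_j\prod_{c\ni j,\ c\text{ small}}e^{q_{s(j)}^2\theta_c^2/2}.
\]
For a set $L$ of checks, let $B(L)$ be the set of blocks that they contain. Suppose that the checks in $L$ are large and that all other checks of the blocks in $B(L)$ are small. We claim that
\begin{equation}\label{eq:large}
\prod_{j\in B(L)}|g_j'|\le\exp\bigl(-K^{0.4}|L|/8\bigr).
\end{equation}
Let $k_j\ge1$ be the number of large checks of $j\in B(L)$. Since $\sum_jk_j=K|L|$, it suffices to bound the product by $\prod_je^{-k_j\tau^2/8}$.

First take a block in no extreme check. We have $F(\theta)\le\theta^2/4$ for $\tau\le|\theta|\le\tau_0$, and $\ell F(\tau)\le\tau^2/8$. By \eqref{eq:F},
\[
|g_j'|\le\exp(\tau^2/8-k_j\tau^2/4)\le e^{-k_j\tau^2/8}.
\]

The other blocks are treated together. Each satisfies
\begin{equation}\label{eq:crude}
|g_j'|\le|\chi(\ii\varphi^j)|+\tO(K^{-1/2}),
\end{equation}
because $\|u^j\|_1$, $|u^j\cdot\varphi^j|$ and $\ell q_2^2\tau^2$ are all $\tO(K^{-1/2})$.

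Let $c$ be an extreme check in the $t$th partition. As $q_1$ and $q_2$ are coprime, $b_1q_1^2+b_2q_2^2=1$ for some integers with $|b_s|\le q_2^2$. Hence, for at least one type $s$, the number $q_s^2\theta_c$ is at distance at least $\tau_0/(2q_2^2)$ from $\pi\Z$. For each block $j\in c$ of that type we have $q_s^2\theta_c=(H_s\varphi^j)_t$. The entries of $H_s$ are integers of modulus at most $q_2$, so some coordinate $\varphi^j_i$ is at distance at least $\tau_0/(2\ell q_2^3)$ from $\pi\Z$. At least half of $\Omega$ splits into pairs of states that differ only in coordinate $i$. Thus
\begin{equation}\label{eq:decay}
|\chi(\ii\varphi^j)|\le1-\tfrac12\bigl(1-|\cos\varphi_i^j|\bigr)\le1-K^{-0.03}.
\end{equation}
If $L$ has $h$ extreme checks, they contain at most $Kh$ blocks, and at least $Kh/(2\ell)$ of these satisfy \eqref{eq:decay}. By \eqref{eq:crude}, the product of $|g_j'|$ over all blocks in extreme checks is at most
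\[
\exp\Bigl(Kh\Bigl[\tO(K^{-1/2})-\frac{K^{-0.03}}{2\ell}\Bigr]\Bigr)\le\exp(-Kh\ell\tau^2/8).
\]
Since $k_j\le\ell$, this proves \eqref{eq:large}.

\subsection*{Polymer weights}

Let $z=\int_{-\tau}^\tau e^{-\Lambda\theta^2/2}d\theta$, so that $z\ge\Lambda^{-1/2}$. Let $\nu$ be the probability measure on $[-\tau,\tau]$ with density $z^{-1}e^{-\Lambda\theta^2/2}$. When $L$ is the set of all large checks,
\[
\prod_jg_j=\prod_{c\notin L}e^{-\Lambda\theta_c^2/2}\prod_{j\in B(L)}g_j'\prod_{j\notin B(L)}(1+f_j).
\]
Expand the last product as a sum of $\prod_{j\in B'}f_j$ over sets $B'$ disjoint from $B(L)$.

Call two blocks adjacent if they share a check. A \emph{polymer} $\gamma$ is a nonempty connected set of blocks, and $\partial\gamma$ is the set of checks containing one of its blocks. Two polymers are compatible if $\partial\gamma\cap\partial\gamma'=\emptyset$. The components of $B(L)\cup B'$ are compatible polymers, and the integral factors over them. Hence $z^{-m}\widetilde Z(u)$ is the sum of $\prod\omega(\gamma)$ over compatible families, where
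\[
\omega(\gamma)=\sum_{L:\,B(L)\subseteq\gamma}z^{-|L|}\int\prod_{j\in B(L)}g_j'\prod_{j\in\gamma\setminus B(L)}f_j .
\]
In this integral $\theta_c$ ranges over the large values with Lebesgue measure if $c\in L$, and has law $\nu$ if $c\in\partial\gamma\setminus L$. The weight $\omega(\gamma)$ is an entire function of $(u^j)_{j\in\gamma}$. Let $\omega^*(\gamma)$ be its maximum modulus on the polydisc.

To bound $\omega^*$, we break polymers into \emph{stars}. A small star is a check together with a set of $k\ge1$ of its blocks, and has weight
\[
v_k=\int F^k\,d\nu\le v_1F(\tau)^{k-1},\qquad v_1=\tO(K^{-2}),\qquad F(\tau)=\tO(K^{-1.2}).
\]
Each check also has one large star, which contains all its blocks and has weight $\pi z^{-1}e^{-K^{0.4}/8}$. For a star $\sigma$, write $v(\sigma)$ for its weight, $|\sigma|$ for its number of blocks, and $\partial\sigma$ for the set of checks containing one of them. Two stars are adjacent if these sets of checks meet.

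Apply \eqref{eq:large} and \eqref{eq:F} to the formula for $\omega(\gamma)$, and multiply out the sums in \eqref{eq:F}. Each resulting term assigns every block of $\gamma\setminus B(L)$ to one of its checks. Such an assignment and the set $L$ are recorded by a set of stars, so
\begin{equation}\label{eq:stars}
\omega^*(\gamma)\le\sum_{\mathcal S}\prod_{\sigma\in\mathcal S}v(\sigma),
\end{equation}
where $\mathcal S$ runs over connected sets of stars whose blocks have union $\gamma$.

Let $a=K^{-0.9}$. For every block $j$,
\begin{align}
\sum_{\sigma\ni j,\ |\sigma|\ge2}v(\sigma)e^{2a|\partial\sigma|}
&\le\ell\sum_{k\ge2}K^{k-1}v_1F(\tau)^{k-1}e^{2a\ell k}+\ell\pi z^{-1}e^{-K^{0.4}/8+2\ell K^{0.1}}\notag\\
&=\tO(K^{-2.2}).\label{eq:two}
\end{align}
The $\ell$ stars whose only block is $j$ add $\tO(K^{-2})$ to this sum. Summing over the $K$ blocks of a check $c$ gives
\begin{equation}\label{eq:check}
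\sum_{\sigma:\,c\in\partial\sigma}v(\sigma)e^{2a|\partial\sigma|}=\tO(K^{-1})\le a .
\end{equation}

Let $\Gamma(\sigma)$ be the sum of $\prod_{\sigma'\in\mathcal S}v(\sigma')e^{a|\partial\sigma'|}$ over connected sets $\mathcal S$ containing $\sigma$. Then
\begin{equation}\label{eq:tree}
\Gamma(\sigma)\le v(\sigma)e^{2a|\partial\sigma|}.
\end{equation}
To see this, let $\Gamma_k$ be the same sum restricted to $|\mathcal S|\le k$. The bound is clear for $\Gamma_1$. Deleting $\sigma$ from $\mathcal S$ leaves connected sets that each contain a star adjacent to $\sigma$. Induction and \eqref{eq:check} therefore give
\[
\Gamma_{k+1}(\sigma)\le v(\sigma)e^{a|\partial\sigma|}\exp\Bigl(\sum_{\sigma'\text{ adjacent to }\sigma}\Gamma_k(\sigma')\Bigr)\le v(\sigma)e^{2a|\partial\sigma|}.
\]

Combining \eqref{eq:stars}--\eqref{eq:tree}, we obtain for every check $c$ and block $j$
\begin{equation}\label{eq:poly}
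\sum_{\gamma:\,c\in\partial\gamma}\omega^*(\gamma)e^{a|\partial\gamma|}\le a,\qquad
\sum_{\gamma\ni j,\ |\gamma|\ge2}\omega^*(\gamma)e^{a|\partial\gamma|}=\tO(K^{-2.2}).
\end{equation}
For the second bound, choose a star of $\mathcal S$ that contains $j$. If it has at least two blocks, use \eqref{eq:two} and \eqref{eq:tree}. Otherwise $\mathcal S$ contains another star, and such sets contribute at most $\ell v_1(e^{2a\ell}-e^{a\ell})=\tO(K^{-2.9})$.

\subsection*{The covariance and the number of patterns}

By the first bound in \eqref{eq:poly}, the cluster expansion applies with $a(\gamma)=a|\partial\gamma|$. It converges uniformly on the polydisc and gives
\[
\widetilde Z(u)=z^me^{R(u)},\qquad R(u)=\sum_j\omega(\{j\})+R_*(u).
\]
We have $\omega^*(\{j\})\le\ell v_1=\tO(K^{-2})$. By the second bound in \eqref{eq:poly}, the terms of $R_*$ that involve block $j$ have total absolute value at most
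\[
\omega^*(\{j\})(e^{a\ell}-1)+\tO(K^{-2.2})=\tO(K^{-2.2}).
\]

Fix a neuron $i$ in block $j$ and a vector $w\in\mathbb C^N$ with $\|w\|_\infty\le1$. Only the terms involving $j$ contribute to
\[
(\nabla^2R_*(0)w)_i=\partial_\alpha\partial_\beta R_*(\alpha e_i+\beta w)\big|_{\alpha=\beta=0}.
\]
Cauchy's estimate on $|\alpha|,|\beta|\le\frac12K^{-1/2}$ bounds this by $4K\cdot\tO(K^{-2.2})$. Maximizing over $i$ and $w$,
\begin{equation}\label{eq:rem}
\|\nabla^2R_*(0)\|_\infty=\tO(K^{-1.2}).
\end{equation}

It remains to differentiate $\omega(\{j\})=\int f(u^j+\ii\varphi^j)\,d\nu^{\otimes\ell}$. With $x$ uniform on $\Omega$,
\[
\nabla^2f_4(\zeta)=\tfrac12\E\bigl[(\zeta\cdot x)^2xx^T\bigr]-\tfrac12(\zeta\cdot\zeta)I-\zeta\zeta^T .
\]
Under $\nu^{\otimes\ell}$, the vector $\zeta=\ii\varphi^j$ has second moment $-\rho_jI$, where $\rho_j=q_{s(j)}^2\int\theta^2d\nu$. The measure $\nu$ is a Gaussian of variance $1/\Lambda$, truncated at no fewer than $K^{0.2}$ standard deviations. So \eqref{eq:lev} gives $\rho_j=(1+O(\ell^{-3}))\rho$. Since $\|x\|^2=\ell$ and $\E\,xx^T=I$, the mean of $\nabla^2f_4(\ii\varphi^j)$ is
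\[
-\rho_j\Bigl(\frac\ell2-\frac\ell2-1\Bigr)I=\rho_jI .
\]
The function $f-f_4$ adds $\tO(K^{-2})$ to each entry of this $\ell\times\ell$ block. Together with \eqref{eq:rem}, this proves
\begin{equation}\label{eq:hess}
\|\nabla^2R(0)-\rho I\|_\infty=O(\rho\ell^{-3}).
\end{equation}

Taking $u=0$ in \eqref{eq:Z} gives $|X|=|\Omega|^n(z/\pi)^me^{R(0)}$. Here $|R(0)|=n\,\tO(K^{-2})$ and $\ln(\pi/z)\le\frac12\ln K+O(\ln\ln K)$. With $m=N/K$ and Lemma~\ref{lem:local}(b), this yields the stated bound on $|X|$.

Let $P=I-Q$ be the projection onto the kernel of $A$. Since $X$ lies in this kernel, $Z(u)=Z(Pu)$. For small real $u$, \eqref{eq:Z} then gives
\[
\ln\frac{Z(u)}{Z(0)}=\tfrac12u^TPu+R(Pu)-R(0).
\]
As $X=-X$, the Hessian of the left side at zero is $W+I$. Since $W_0+I=(1+\rho)P$, we conclude that
\[
W-W_0=P\bigl(\nabla^2R(0)-\rho I\bigr)P .
\]
Finally, $\|Q\|_\infty\le\|A^T\|_\infty\|A\|_\infty/\Lambda\le(q_2\sqrt\ell)(Kq_2\sqrt\ell)/\Lambda$. Thus $\|Q\|_\infty$ and $\|P\|_\infty$ are at most $2\ell$, and \eqref{eq:hess} gives $\|W-W_0\|_\infty=O(\rho/\ell)$. \qed

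\section{Error-correcting dynamics}

\begin{lem}\label{lem:recall}
Let $x\in X$, and let $J$ be a symmetric matrix with zero diagonal such that
\begin{equation}\label{eq:close}
\|J-W_0\|\le\rho/1000,\qquad\|(J-W_0)x\|_\infty\le\rho/1000 .
\end{equation}
If $0<p\le r/(8N)$, then $x$ is $p$-robust under $J$, with constants that depend only on $p$ and $K$.
\end{lem}

\begin{proof}
Since $W_0x=\rho x$, we have $x_i(Jx)_i\in[0.999\rho,1.001\rho]$ for every $i$, so $x$ is stable. Let $y=x-2x_S$ with $|S|\le r$. By \eqref{eq:close} and Lemma~\ref{lem:signal},
\[
0.999\rho|S|-(1+\rho)\|Qx_S\|^2\le x_S^TJx_S\le0.498\rho|S| .
\]
The excess energy is $\Delta(y)=\mathcal E(y)-\mathcal E(x)=2x_S^TJx-2x_S^TJx_S$. Using $\rho|S|\le2\|Qx_S\|^2$ for the upper bound, we get
\begin{equation}\label{eq:energy}
\rho|S|\le\Delta(y)\le3\|Qx_S\|^2\le3|S| .
\end{equation}
The total restoring field satisfies
\begin{equation}\label{eq:field}
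\sum_{i\in S}x_i(Jy)_i=x_S^TJx-2x_S^TJx_S\ge0.003\rho|S| .
\end{equation}

Take as the basin the states with $|S|\le r$ and $\Delta<\rho r$. By \eqref{eq:energy} they all have $|S|<r$. A flip changes $|S|$ by one and lowers $\Delta$, so the dynamics stays in the basin. An order that visits every neuron infinitely often ends at a stable state, and by \eqref{eq:field} the only stable state in the basin is $x$.

Under a uniformly random update, \eqref{eq:field} and \eqref{eq:energy} show that $\Delta$ falls in expectation by at least $0.006\rho|S|/N\ge0.002\rho\Delta/N$. Also $\Delta\ge\rho$ at every state of the basin other than $x$. The probability of not having reached $x$ after $k$ updates is therefore at most $r\,e^{-0.002\rho k/N}$. This proves the third property.

For the first property, note that $p\le\rho$. If $|S|\le p^2N$, then $\Delta\le3p^2N\le\frac38\rho r$.

For the second, let $S$ contain each neuron independently with probability $p'\le p$. Since $Qx=0$,
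\[
\E\|Qx_S\|^2=p'(1-p')\operatorname{tr}Q\le p\rho N .
\]
Adding or removing one neuron changes $\|Qx_S\|^2$ by at most $2\|Q\|_\infty\le4\ell$. By bounded differences, with probability at least $1-2e^{-cN}$ we have both $|S|\le2pN\le r$ and $\|Qx_S\|^2\le2p\rho N$. In that event $\Delta\le6p\rho N<\rho r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:store}]
Let $K$ be the largest multiple of $4$ not exceeding $1/(p\ln^{41}(1/p))$. It tends to infinity as $p\to0$. For small $p$,
\[
\frac rN=\frac1{4\ell^2K}\ge\frac{p\ln(1/p)}{16}\ge8p,\qquad\frac{\log_2K}K\le p\ln^{43}(1/p).
\]
Lemma~\ref{lem:cov} gives the required size of $X$, and also
\begin{equation}\label{eq:slack}
\|W-W_0\|_\infty\le\rho/4000 .
\end{equation}
Thus $J=W$ satisfies \eqref{eq:close} for every $x\in X$, and Lemma~\ref{lem:recall} applies.
\end{proof}

\section{Learning from noisy examples}

We use the matrix Bernstein inequality \cite{Tropp}. Let $Y$ be a centered symmetric $k\times k$ random matrix with $\|Y\|\le b$ and $\|\E Y^2\|\le v$. The mean of $M$ independent copies has norm at least $t$ with probability at most $2k\exp(-Mt^2/(2v+2bt/3))$.

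\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $\kappa=(1-2\eta)^2$ and $J=\widehat W/\kappa$, which has the same dynamics as $\widehat W$. An example $\xi$ has $\E\,\xi\xi^T=I+\kappa W$, and this matrix has norm at most $2$ by \eqref{eq:slack}. Put $Y=\xi\xi^T-\E\,\xi\xi^T$. The mean of $Y$ over the examples is $\kappa(J-W)$.

We have $\|Y\|\le N$ and $\|\E Y^2\|\le2N$. For a fixed state $x$ and neuron $i$, the scalar $(Yx)_i$ has modulus at most $2N$ and variance at most $\E(\xi\cdot x)^2\le2N$. Apply Bernstein's inequality to both, with $t=\kappa\rho/2000$, and take a union bound over $i$. Each of the events
\[
\|J-W\|>\rho/2000,\qquad\|(J-W)x\|_\infty>\rho/2000
\]
then has probability at most $2Ne^{-c'M/N}$, where $c'>0$ depends only on $p$ and $\eta$. Outside these events, \eqref{eq:slack} gives \eqref{eq:close}, and Lemma~\ref{lem:recall} proves (a). A union bound over the at most $2^N$ patterns proves (b).

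For (c), each row of $W_0$ has at most $D=K\ell^2$ nonzero entries. Put $\lambda_0=\rho/(8000D)$ and $\lambda=\kappa\lambda_0$. By bounded differences and a union bound, $M\ge C'\ln N$ examples ensure, with probability at least $1-N^{-10}$, that $|J_{ik}-W_{ik}|\le\lambda_0/2$ for all $i,k$.

Let $J'$ be $J$ with its entries of modulus below $\lambda_0$ set to zero. A deleted entry has $|W_{ik}|\le3\lambda_0/2$, and a surviving entry has $|W_{ik}|\ge\lambda_0/2$. In both cases
\[
|J'_{ik}-W_{ik}|\le\min\{2\lambda_0,\,|W_{ik}|\}.
\]
Use the first bound on the support of $W_0$ and the second elsewhere. This gives
\[
\|J'-W_0\|_\infty\le2D\lambda_0+2\|W-W_0\|_\infty<\rho/1000 .
\]
Lemma~\ref{lem:recall} now applies to $J'$ and every $x\in X$. Each neuron keeps at most $2\|W\|_\infty/\lambda_0=O(\ell/\lambda_0)$ synapses, a bound independent of $N$.
\end{proof}

\end{document}
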